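# Singular echoes in a population of excitatory neurons with Lorentzian forcing amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Ott–Antonsen method replaces a Lorentzian distribution of parameters by one complex differential equation. Uribarri and Mindlin applied it to infinitely many excitatory Adler neurons driven by $A_i\sin\Omega t$, with Lorentzian excitabilities and independent Lorentzian amplitudes $A_i$. The residue calculation in $A$ is not justified when the drive changes sign, and we study the population without it. For every response with the period of the forcing, at any coupling strength, we prove that neither the order parameter nor the firing rate is infinitely differentiable on any time interval. Whenever $\sin^2(\Omega t/2)=p/q$ with $0<p<q$ and $q$ prime, the order parameter has a singularity of order $3q/2$. The firing rate has one of order $q/2$, unless an explicit coefficient vanishes. Without coupling, the same holds for all reduced fractions. For any other sustained response, chaotic or not, these conclusions hold in at least one of every five consecutive half-periods. Hence no finite system of smooth differential equations is exact for this population. The results extend, with shifted exponents, to every rational density of amplitudes.

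## I. INTRODUCTION

A neural nucleus is usually described through a few averages, such as its firing rate. For large populations of Type-I units, equations for these averages can be derived from the dynamics of the cells, by the method of Ott and Antonsen and its relatives [1–5]. The derivation has two steps. An ansatz describes all units with equal parameters by one complex number. The average over the parameters is then evaluated at the poles of their distribution.

Neurons differ both in their excitability and in how strongly an input reaches them. Uribarri and Mindlin [6] included both differences in a sinusoidally forced population of Adler neurons. For Lorentzian forcing amplitudes they obtained one complex equation, and more generally they counted one equation for each pole of the amplitude distribution in a half-plane. Their treatment of discrete amplitudes has recently been extended to excitatory–inhibitory networks [7]. A second Lorentzian parameter has also been integrated out in models with distributed shear [8] and distributed phase-response curves [9]. In those works, a sign condition selects the half-plane of analytic continuation. A sinusoid has no fixed sign, so one may ask what the population of [6] actually does, and whether some other finite system describes it.

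We will show that no smooth finite system does. The reason is an echo. Echoes in oscillator populations were found by Ott, Platig, Antonsen and Girvan [10], who observed that they lie outside the reduced equation. There, two impulses produce responses at isolated later times. Fractional echoes, carried by higher harmonics of the angular distribution, are known in kicked molecular ensembles [11]. In our case the input is one sinusoid, and the units of each amplitude remain on the Ott–Antonsen manifold. Even so, every response with the forcing period is singular at a dense set of times. We compute the singularities at the times where $\sin^2(\Omega t/2)$ has a prime denominator, and at all denominators $q\ge2$ in the uncoupled case. Neither the forcing nor the coupling is assumed weak. We know of no earlier result of this kind for Ott–Antonsen populations.

Section II sets up the model. Section III studies the units with large amplitude, which produce the singularities, and controls their feedback through the coupling. Section IV states and proves the results.

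## II. THE FORCED MODEL

### A. Equations

The network of [6] is
$$\dot\theta_i=w_i-\sin\theta_i+\frac kN\sum_{j=1}^N(1-\sin\theta_j)+A_i\sin\Omega t,\tag{1}$$
with $k\ge0$ and $\Omega>0$. The $w_i$ are Lorentzian, with center $w_0>0$ and half-width $\Delta>0$. The $A_i$ are independent of the $w_i$. We set
$$T=\frac{2\pi}\Omega,\qquad x(t)=\sin^2\frac{\Omega t}2,\qquad \lambda=\frac{2A}\Omega,$$
so that the forcing equals $\lambda\dot x$. A *half-period* is an open interval between consecutive zeros of $\sin\Omega t$. On it, $x$ runs monotonically through $(0,1)$.

We assume that the probability density $\gamma$ of $\lambda$ is a rational function. Then
$$\gamma(\lambda)=\gamma_\infty|\lambda|^{-2-d}\,\big(1+O(1/\lambda)\big),$$
with $\gamma_\infty>0$ and $d\ge0$ an even integer. Lorentzian amplitudes with center $A_0$ and half-width $\Delta_A$ give $d=0$ and $\gamma_\infty=2\Delta_A/(\pi\Omega)$.

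Let $z(\lambda,t)$ be the mean of $e^{i\theta}$ over the units with a given $\lambda$. For $N\to\infty$, the Ott–Antonsen reduction in $w$ alone gives, as in [6],
$$\dot z=i(\lambda\dot x+v)z+\tfrac12(1-z^2),\tag{2}$$
$$v=w_0+i\Delta+k(1-\operatorname{Im}r),\qquad r(t)=\int z(\lambda,t)\gamma(\lambda)\,d\lambda.\tag{3}$$
All our results concern these equations.

### B. Firing rate

The firing rate is the flux through $\theta=3\pi/2$. After the integration in $w$ it takes the form [4,6]
$$X=\frac{\operatorname{Re}v+1+\bar A\sin\Omega t}{2\pi}+\frac1\pi\operatorname{Re}\big[(v+1)J_0+\dot xJ_1\big],\tag{4}$$
$$J_l=\int\lambda^lf(z)\,\gamma\,d\lambda,\qquad f(z)=\frac{iz}{1-iz}.$$
Here $\bar A$ is the principal-value mean amplitude. Lemma 1 below shows that $J_1$ converges absolutely.

### C. Sustained responses

A *response* is a solution of (2)–(3) defined for all $t\in\mathbb R$, measurable in $\lambda$, with $|z|\le1$. This covers periodic, subharmonic and chaotic regimes. Since
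$$\frac d{dt}|z|^2=-2\Delta|z|^2+(1-|z|^2)\operatorname{Re}z\le1-(1+2\Delta)|z|^2,\tag{5}$$
every response satisfies $|z|^2\le1/(1+2\Delta)$. Also,
$$|r(t)-r(s)|\le\int\min\{2,\;C(1+|\lambda|)|t-s|\}\,\gamma\,d\lambda,\tag{6}$$
so $v$ is bounded and continuous.

A $T$-periodic response always exists. To see this, insert in $v$ any continuous $T$-periodic function $r$ with $|r|\le1$. By (5), the period map of (2) is a Möbius map of the closed unit disc into its interior. It has a unique fixed point there, which depends continuously on $(\lambda,r)$. Averaging the resulting periodic solutions gives a new function $r$. This defines a continuous map, which is compact by (6), and Schauder's theorem gives a fixed point.

### D. The residue step

In [6], $z$ is assumed to continue analytically to $\operatorname{Im}A>0$, with suitable behavior at infinity. For Lorentzian amplitudes this leads to
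$$\dot r=i\big[v+(A_0+i\Delta_A)\sin\Omega t\big]r+\tfrac12(1-r^2).\tag{7}$$
For complex $A$, however, on the circle $|z|=1$ we have
$$\frac d{dt}|z|^2=-2(\Delta+\operatorname{Im}A\,\sin\Omega t).$$
The usual argument needs the disc to be invariant for all $A$ in a half-plane, and this fails for both half-planes.

Equation (7) does describe a different population. Suppose that $w_i=w_0+\Delta\xi_i$ and $A_i=A_0+\Delta_A\xi_i$, with the same standard Lorentzian variable $\xi_i$, and that $\Delta_A<\Delta$. Then $\xi_i$ multiplies the positive function $\Delta+\Delta_A\sin\Omega t$, and the standard reduction in $\xi$ gives (7). From now on we consider independent amplitudes.

## III. THE STRONGLY FORCED UNITS

A unit with large $|\lambda|$ rotates rapidly, except near the zeros of the forcing. There $x$ equals $0$ or $1$, and the units acquire a coherence of size $|\lambda|^{-1/2}$. Afterwards $z$ contains two waves, $e^{i\lambda x}$ and $e^{i\lambda(x-1)}$. The harmonic $z^q$ therefore contains $e^{i\lambda(qx-p)}$, whose phases realign for all $\lambda$ when $x=p/q$.

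The difficulty is that each such echo makes $v$ singular and so generates further echoes. The situation resembles the creation of singularities in semilinear hyperbolic systems [12]. We will show that, up to the order we need, the further echoes cannot reach a given prime denominator.

Fix a response, and regard $v$ as a given function. Unless stated otherwise, $\lambda$ is real and $|\lambda|$ is large. All estimates are uniform over the forcing periods.

### A. Linear form of the equations

On the period $[nT,(n+1)T]$ put $\phi(t)=\exp(i\int_{nT}^tv)$ and $Z=z/\phi$. Then $e^{-\Delta T}\le|\phi|\le1$ and
$$\dot Z=i\lambda\dot xZ+\tfrac12(\phi^{-1}-\phi Z^2).\tag{8}$$
Let $\Pi(t,s)$ be the propagator of the linear system
$$\dot V=(i\lambda\dot xP+Q)V,\qquad P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\quad Q=\frac12\begin{pmatrix}0&\phi^{-1}\\\phi&0\end{pmatrix}.\tag{9}$$
The ratio $V_1/V_2$ solves (8). Thus $Z(t)=\Pi(t,s)\cdot Z(s)$, where the dot denotes the Möbius action. The matrix $G(t,s)=e^{-i\lambda x(t)P}\,\Pi(t,s)\,e^{i\lambda x(s)P}$ satisfies
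$$\dot G=BG,\qquad B=\frac12\begin{pmatrix}0&\phi^{-1}e^{-i\lambda x}\\\phi e^{i\lambda x}&0\end{pmatrix}.$$

### B. Passages of the forcing through zero

The past zeros of the forcing enter through the sums
$$a(t)=\sum_{s\in T\mathbb Z,\;s<t}e^{i\int_s^tv},\qquad b(t)=\sum_{s\in T/2+T\mathbb Z,\;s<t}e^{i\int_s^tv},\tag{10}$$
which converge because $\operatorname{Im}v=\Delta$. The stationary-phase mechanism in the next lemma is familiar from a single strongly driven Josephson junction [13] and from driven two-level systems [14].

**Lemma 1.** *Within each period, $G=\mathbb 1+O(|\lambda|^{-1/2})$. Moreover, $z=O(|\lambda|^{-1/2})$ uniformly in $t$. If $x(t)$ stays in a compact subset of $(0,1)$ and $\epsilon=\operatorname{sgn}\lambda$, then*
$$z=\frac{\sqrt\pi}{\Omega|\lambda|^{1/2}}\Big[a\,e^{i\lambda x-i\epsilon\pi/4}+b\,e^{i\lambda(x-1)+i\epsilon\pi/4}\Big]+O\Big(\frac{\log|\lambda|}{|\lambda|}\Big).\tag{11}$$

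*Proof.* On a half-period with midpoint $t_*$, let $H(t)=\int_{t_*}^tB$. Then
$$\|H(t)\|\le C\min\{|\lambda\sin\Omega t|^{-1},\;|\lambda|^{-1/2}\}.\tag{12}$$
The first bound follows from one integration by parts, since $\phi\in C^1$ and $|\dot x|$ is monotone between $t_*$ and $t$. For the second, use the first up to a distance $|\lambda|^{-1/2}$ from the endpoints, and bound the remaining integral by its length. In particular, $\int\|H\|=O(|\lambda|^{-1}\log|\lambda|)$.

The matrix $G$ is bounded, and
$$G(t,s)=\mathbb 1+H(t)G(t,s)-H(s)-\int_s^tHBG.$$
This gives $G=\mathbb 1+O(|\lambda|^{-1/2})$. Substituting back, we get
$$G(t,s)=\mathbb 1+\int_s^tB+O(|\lambda|^{-1}\log|\lambda|).\tag{13}$$
Both estimates extend to a whole period by composition.

Write $z_n=z(\lambda,nT)$ and $\rho_n=\exp(i\int_{nT}^{(n+1)T}v)$. Let $\Pi_n$ be the propagator over the $n$th period. It coincides with $G$ over that period, because $x$ vanishes at both ends. We have
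$$z_{n+1}=\rho_nz_n+F_n(z_n),\qquad F_n(\xi)=\rho_n(\Pi_n\cdot\xi-\xi),$$
and $F_n$ and $F_n'$ are $O(|\lambda|^{-1/2})$ on the unit disc. Since $|\rho_n|=e^{-\Delta T}$ and $z_n$ is bounded,
$$z_n=\sum_{l<n}\rho_{n-1}\cdots\rho_{l+1}F_l(z_l).\tag{14}$$
Hence $z_n=O(|\lambda|^{-1/2})$, and the estimate on $G$ extends this to all times.

For $\xi=O(|\lambda|^{-1/2})$, (13) gives $G\cdot\xi=\xi+\int B_{12}+O(|\lambda|^{-1}\log|\lambda|)$. Summing over the past periods, with their geometric weights, yields
$$z=\frac12\int_{-\infty}^te^{i\int_s^tv}\,e^{i\lambda(x(t)-x(s))}ds+O(|\lambda|^{-1}\log|\lambda|).$$
Cut this integral at midpoints of half-periods, so that each piece contains one zero of $\dot x$. In each piece, freeze the factor $e^{i\int_s^tv}$ at that zero. An integration by parts, using (12) with constant $\phi$, shows that the total error is $O(|\lambda|^{-1}\log|\lambda|)$. Finally, $\ddot x=\pm\Omega^2/2$ at the zeros, and the stationary-phase formula gives (11). ∎

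### C. Frequencies in the amplitude variable

We need to know which frequencies in $\lambda$ occur at higher orders. This depends on where $v$ is singular.

For positive integers $j$ and $D$, say that **$\mathrm R(j,D)$ holds** if the following two conditions are met:

- The function $v$ is $C^{j-1}$ on the set of times where $Dx(t)\notin\mathbb Z$.
- Its derivatives up to order $j-1$ are bounded on $x^{-1}(\mathcal K)$, for every compact $\mathcal K\subset[0,1]\setminus D^{-1}\mathbb Z$.

Thus $\mathrm R(1,1)$ always holds. We call $t$ a *$D$-time* if $Dx(t)\in\mathbb Z$.

Given $j$ and $D$, let $\mathcal A$ be the class of families $u_n(\lambda)$, indexed by the period $n\in\mathbb Z$, that for every $\delta>0$ can be written as
$$u_n(\lambda)=\sum_{l\ge0,\;m\in\mathbb Z}\lambda^{-l}e^{i\lambda m/D}h_{n,l,m}(\lambda)+O(|\lambda|^{-j}).\tag{15}$$
Here the sum is finite, and each $h$ is entire with $|h(\lambda)|\le Ce^{\delta|\operatorname{Im}\lambda|}$. The set of indices and the constants may depend on $\delta$, but not on $n$.

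Because $\delta$ is arbitrary, $\mathcal A$ is closed under sums and products. If $u\in\mathcal A$ and $u=O(|\lambda|^{-1/2})$, a finite geometric sum shows that $1/(1+u)\in\mathcal A$. The weighted summation in (14) also preserves $\mathcal A$, since its weights are summable and independent of $\lambda$.

**Lemma 2.** *Assume $\mathrm R(j,D)$. On each interval between consecutive $D$-times,*
$$z=\frac{\alpha_1Y+\alpha_2/\lambda}{1+\alpha_3Y/\lambda}+O(|\lambda|^{-j}),\qquad Y=\phi(t)\,e^{i\lambda x(t)}\zeta(\lambda),\tag{16}$$
*uniformly on compact subintervals. The function $\zeta$ does not depend on $t$ and is $O(|\lambda|^{-1/2})$. As the interval is translated by periods, these functions form a family in $\mathcal A$. The coefficients $\alpha_i(t,1/\lambda)$ are bounded and holomorphic in $1/\lambda$ near $0$, with $\alpha_1(t,0)=1$ and $\alpha_3(t,0)=1/(2i\dot x)$.*

*Proof.* Let $(s,s')$ be the interval and $t_*$ its midpoint. On it, $\dot x\ne0$ and $\phi\in C^j$.

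We first make the classical WKB construction. Put $W=\sum_{l=0}^jW_l(t)\lambda^{-l}$, where $W_0=\mathbb 1$ and
$$i\dot x\,[P,W_{l+1}]=\dot W_l-QW_l,\qquad0\le l<j.$$
This equation determines the off-diagonal part of $W_{l+1}$. The diagonal part is defined by $\dot W_{l+1}^{\rm diag}=QW_{l+1}^{\rm off}$ and $W_{l+1}^{\rm diag}(t_*)=0$, which makes the next equation solvable. By induction $W_l\in C^{j+1-l}$. Also, $(W_1)_{21}=\phi/(2i\dot x)$.

The matrix $U=We^{i\lambda xP}$ solves (9) with residual $\lambda^{-j}(\dot W_j-QW_j)e^{i\lambda xP}$. Therefore
$$M(t)=U(t)^{-1}\Pi(t,s),\qquad M'(t)=\Pi(s',t)U(t)$$
are constant up to $O(|\lambda|^{-j})$ on compact subintervals.

In particular, for every small fixed $\varepsilon>0$,
$$M(t_*)=e^{-i\lambda x(s)P}\;e^{-i\lambda(x(s+\varepsilon)-x(s))P}\;W(s+\varepsilon)^{-1}\;\Pi(s+\varepsilon,s)+O(|\lambda|^{-j}).$$
The first factor has frequencies in $D^{-1}\mathbb Z$. The third is a polynomial in $1/\lambda$, up to $O(|\lambda|^{-j})$. The second and fourth are entire in $\lambda$ and bounded by $Ce^{\Omega\varepsilon|\operatorname{Im}\lambda|/2}$. For the fourth, this follows from Gronwall's inequality and needs no smoothness of $v$ at $s$. Since $\varepsilon$ is arbitrary, the entries of $M(t_*)$ belong to $\mathcal A$.

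The same argument at $s'$ applies to $M'(t_*)$. Hence $\Pi(s',s)=M'(t_*)M(t_*)$ has entries in $\mathcal A$. By composition, so do $\Pi(s,nT)$ and $\Pi_n$.

Now solve (14) by iteration, starting from the zero sequence. Every iterate belongs to $\mathcal A$, and each step reduces the distance to $(z_n)$ by a factor $O(|\lambda|^{-1/2})$. After $2j$ steps we conclude that $(z_n)\in\mathcal A$.

Define $\zeta=[M(t_*)\Pi(s,nT)]\cdot z_n$. By Lemma 1, the matrix in brackets is $\mathbb 1+O(|\lambda|^{-1/2})$. Thus $\zeta\in\mathcal A$ and $\zeta=O(|\lambda|^{-1/2})$. Finally,
$$Z(t)=W(t)\cdot(e^{i\lambda x}\zeta)+O(|\lambda|^{-j}).$$
This is (16), with $\alpha_1=W_{11}/W_{22}$, $\alpha_2=\lambda\phi W_{12}/W_{22}$ and $\alpha_3=\lambda W_{21}/(\phi W_{22})$. ∎

### D. Averages over the amplitudes

We split the integrals over $\lambda$ into dyadic blocks, as in Littlewood–Paley theory. Take a smooth even function $\chi_0$, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi(\lambda)=\chi_0(\lambda)-\chi_0(2\lambda)$. We choose $\chi_0$ so that
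$$\int\chi(\lambda)\lambda^l\,d\lambda=0\qquad\text{for all integers }|l|\le j+d+1.\tag{17}$$
For odd $l$ this is automatic. For even $l$ it is equivalent to $\int_1^2\chi_0'\lambda^{l+1}d\lambda=0$. These conditions are compatible with $\int_1^2\chi_0'=-1$, because distinct powers are linearly independent.

For a function $g$ of $\lambda$, write
$$\langle g\rangle_L=\int\chi(\lambda/L)\,g\,\gamma\,d\lambda.$$
Then $\int g\gamma$ is the sum of $\langle g\rangle_L$ over $L=L_0,2L_0,4L_0,\dots$, plus an integral over a bounded range of $\lambda$. We fix $L_0$ large.

**Lemma 3.** *Assume $\mathrm R(j,D)$ and let $q\ge2$. Let $\mathcal K\subset(0,1)$ be a compact set on which*
$$mDx\notin\mathbb Z\qquad\text{for }1\le m<q.\tag{18}$$
*For fixed integers $\mu\ge0$ and $0\le l\le j+1$, uniformly for $x(t)\in\mathcal K$,*
$$\langle\lambda^lz^\mu\rangle_L=O\big(L^{l-1-d}\,(L^{-j}+L^{\mu-3q/2})\big).\tag{19}$$
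*Moreover,*
$$\langle z\rangle_L=\Big(\frac i{2\dot x}\Big)^{q-1}\langle\lambda^{1-q}z^q\rangle_L+O\big(L^{-1-d-j}+L^{-d-3q/2-1/2}\big).\tag{20}$$

*Proof.* Raise (16) to the power $\mu$ and expand in $Y$. The numerator has degree $\mu$, and each further power of $Y$ comes with a factor $1/\lambda$. Since $Y=O(|\lambda|^{-1/2})$,
$$z^\mu=\sum_{m=0}^{q-1}c_m(t,1/\lambda)\,Y^m+O\big(|\lambda|^{\mu-3q/2}+|\lambda|^{-j}\big),$$
where the $c_m$ are bounded and holomorphic in $1/\lambda$. The remainder satisfies (19). We show that each term of the sum contributes $O(L^{l-1-d-j})$.

Replace $\lambda^lc_m\gamma$ by its Laurent polynomial at infinity, with error $O(|\lambda|^{l-2-d-j})$. For $m=0$, the polynomial integrates to zero by (17).

For $1\le m<q$, insert the representation (15) of $\zeta^m$. Up to the stated error, we obtain finitely many integrals
$$\int\chi(\lambda/L)\,\lambda^{l'}e^{i\lambda y}h(\lambda)\,d\lambda,\qquad y\in mx(t)+D^{-1}\mathbb Z.$$
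By (18), we can choose $\delta$ so small that $|y|\ge2\delta$ in all of them. Bernstein's inequality [15] states that an entire function of exponential type $\delta$, bounded on $\mathbb R$, satisfies $\sup_{\mathbb R}|h'|\le\delta\sup_{\mathbb R}|h|$. It follows that
$$e^{i\lambda y}\sum_{\nu\ge0}\frac{(-1)^\nu h^{(\nu)}(\lambda)}{(iy)^{\nu+1}}$$
is a bounded primitive of $e^{i\lambda y}h$, again of the same form. Repeated integration by parts shows that the integrals decay faster than any power of $L$. This proves (19).

For (20), take $\mu=1$ and keep one more term. By (16),
$$c_q=\Big(\frac i{2\lambda\dot x}\Big)^{q-1}\big(1+O(1/\lambda)\big),$$
and the terms with $m>q$ add up to $O(|\lambda|^{1-3(q+1)/2})$. Also $Y=z+O(1/\lambda)$, so $Y^q=z^q+O(|\lambda|^{-(q+1)/2})$. These estimates give (20). ∎

### E. Feedback through the coupling

For an integer $q\ge2$, put
$$\tau=\frac q2+d,\qquad\sigma=\frac{3q}2+d.$$

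**Lemma 4.** *(i) Under the assumptions of Lemma 3,*
$$\partial_t^\nu\langle Z\rangle_L=O\big(L^{\nu-\min(\sigma,\,j+1)}\big),\qquad0\le\nu\le j+1.\tag{21}$$
*If in addition $j\ge\sigma$, then*
$$\partial_t^\nu\langle\lambda^lf(z)\rangle_L=O(L^{\nu+l-1-\tau}),\qquad0\le\nu\le j,\quad l=0,1.\tag{22}$$

*(ii) Every response satisfies $\mathrm R(\lceil\sigma\rceil,D)$ with $D$ a power of $(q-1)!$. If $k=0$, one can take $D=1$.*

*Proof.* (i) By (8) and induction, $\partial_t^\nu Z$ is a finite sum of terms $c(t)\lambda^lZ^\mu$ with $l\le\nu$ and $l+\mu\le\nu+1$. The coefficients involve at most $\nu-1$ derivatives of $\phi$, so they are bounded for $\nu\le j+1$. Now (19) gives (21).

Likewise, for $\nu\le j$, (2) shows that $\partial_t^\nu f(z)$ is a finite sum of terms $c(t)\lambda^{l'}g(z)$. Here $l'\le\nu$, $c$ is bounded, and $g$ is holomorphic in the unit disc. Apply (19) to the Taylor terms of $g$ of degree less than $q$, and bound the rest by $O(|z|^q)=O(L^{-q/2})$. This gives (22).

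(ii) Suppose that $\mathrm R(j,D)$ holds with $j<\sigma$. Every compact set that avoids $((q-1)!\,D)^{-1}\mathbb Z$ satisfies (18). At the corresponding times, (21) shows that $\sum_L\langle Z\rangle_L$ converges uniformly, together with its derivatives up to order $j$. The contribution of bounded $\lambda$ is $C^{j+1}$, and $\phi$ is $C^j$, both with uniform bounds. Hence $r$ and $v$ are $C^j$ there, with uniform bounds.

We have shown that $\mathrm R(j,D)$ implies $\mathrm R(j+1,(q-1)!\,D)$ whenever $j<\sigma$. Starting from $\mathrm R(1,1)$ proves the claim. If $k=0$, then $v$ is constant. ∎

## IV. RESULTS

### 1. Shape of the echoes

We write $C^s$ for the Hölder classes. The singular profiles are
$$S_{s,\beta}(y)=\int_1^\infty\lambda^{-1-s}\cos(\lambda y-\beta)\,d\lambda,\qquad s>0.$$
By the series for the generalized exponential integral [16], $S_{s,\beta}$ differs by an entire function from
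$$\begin{cases}\Gamma(-s)\,|y|^s\cos\big(\beta+\frac{\pi s}2\operatorname{sgn}y\big),&s\notin\mathbb Z,\\[4pt]-\dfrac{y^s}{s!}\Big[\cos\big(\frac{\pi s}2-\beta\big)\log|y|+\frac\pi2\sin\big(\frac{\pi s}2-\beta\big)\operatorname{sgn}y\Big],&s\in\mathbb Z,\end{cases}\tag{23}$$
where $\Gamma$ is Euler's function. In the first case, the cosine cannot vanish for both signs of $y$. So for every $\beta$, near $y=0$, the profile is $C^{s'}$ for all $s'<s$ and for no $s'>s$. We call this a *singularity of order $s$*.

**Theorem 1.** *Consider any response, and a time $t_0$ with $x(t_0)=p/q$, where $0<p<q$ are coprime. Assume that $q$ is prime or that $k=0$. Put*
$$E(t)=\gamma_\infty\binom qp\Big(\frac{\sqrt\pi}\Omega\Big)^qa(t)^{q-p}\,b(t)^p,\qquad y=qx(t)-p,\qquad\vartheta=\frac{(q-2p)\pi}4.$$
*Then, near $t_0$,*
$$r(t)=2\,(2\dot x)^{1-q}\,E(t)\,S_{\sigma,\;\vartheta-(q-1)\pi/2}(y)+\tilde r(t),\tag{24}$$
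$$X(t)=-\frac{2\dot x}\pi\operatorname{Im}\big[i^qE(t)\big]\,S_{\tau,\;\vartheta+\pi/2}(y)+\tilde X(t),\tag{25}$$
*where $E,\tilde r\in C^{\sigma+\eta}$ and $\tilde X\in C^{\tau+\eta}$ for some $\eta>0$.*

*In particular, $r$ has a singularity of order $3q/2+d$ at $t_0$ if $E(t_0)\ne0$. The firing rate has one of order $q/2+d$ if $\operatorname{Im}[i^qE(t_0)]\ne0$.*

*Proof.* We use the following summation rule on a compact interval. Suppose that
$$\|g_L\|_{C^0}=O(L^{-s-\kappa}),\qquad\|g_L\|_{C^{s_1}}=O(L^{s_1-s}),$$
with $s_1>s$ and $\kappa\ge0$. The interpolation inequality for Hölder norms gives
$$\|g_L\|_{C^{s'}}=O\big(L^{s'-s-\kappa(1-s'/s_1)}\big),\qquad 0\le s'\le s_1.$$
Hence the dyadic sum $\sum_Lg_L$ is $C^{s'}$ for every $s'<s$. If $\kappa>0$, it is $C^{s'}$ for some $s'>s$.

*Regularity of the coefficients.* Take $j=\lceil\sigma\rceil$ and $D$ as in Lemma 4(ii). Under either hypothesis, $D$ is coprime to $q$. Hence $mDp/q\notin\mathbb Z$ for $1\le m<q$, and (18) holds on a small closed interval around $t_0$.

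By (21) and the rule, $r/\phi$ is $C^s$ there for all $s<\sigma$. The same is true of $r$ and $v$, since $\phi\in C^j$. The functions $\phi$, $a$ and $b$ all solve $\dot u=ivu$. They are therefore $C^{\sigma+1/2}$, and so is $E$.

*The resonant term.* Raise (11) to the power $q$. The binomial expansion gives waves $e^{i\lambda(qx-p')}$ with $0\le p'\le q$. For $p'\ne p$ we have $|qx-p'|\ge1/2$ near $t_0$, so the blocks of these waves decay faster than any power of $L$. For each fixed integer $l$ we obtain
$$\langle\lambda^lz^q\rangle_L=E(t)\int\chi(\lambda/L)\,\lambda^l|\lambda|^{-2-\tau}e^{i\lambda y-i\epsilon\vartheta}\,d\lambda+O(L^{l-1-\tau-1/4}).\tag{26}$$
Call the main term $I_{l,L}$. Its $C^s$ norm is $O(L^{s+l-1-\tau})$ for $0\le s\le\sigma+1/2$.

*The order parameter.* Let
$$g_L=\langle z\rangle_L-\Big(\frac i{2\dot x}\Big)^{q-1}I_{1-q,L}.$$
By (20) and (26), $\|g_L\|_{C^0}=O(L^{-\sigma-1/4})$. Since $\langle z\rangle_L=\phi\langle Z\rangle_L$, (21) and interpolation give $\|g_L\|_{C^{\sigma+1/2}}=O(L^{1/2})$. The rule shows that $\sum_Lg_L\in C^{\sigma+\eta}$.

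Bounded ranges of $\lambda$ contribute $C^{\sigma+1/2}$ functions. So, modulo $C^{\sigma+\eta}$,
$$r\equiv(2\dot x)^{1-q}E\sum_{\epsilon=\pm1}(i\epsilon)^{q-1}\int_1^\infty\lambda^{-1-\sigma}e^{i\epsilon(\lambda y-\vartheta)}d\lambda.$$
As $i\epsilon=e^{i\epsilon\pi/2}$, this is (24).

*The firing rate.* We have $j\ge\sigma\ge\tau+2$. By (22), $J_0\in C^{\tau+1/2}$. Thus all terms of (4) are $C^{\tau+1/2}$, except possibly the one containing $J_1$.

Expand $f(z)=\sum_{\mu\ge1}(iz)^\mu$. Using (19) for $\mu<q$, (26) for $\mu=q$, and Lemma 1 for $\mu>q$, we find
$$\langle\lambda f(z)\rangle_L-i^qI_{1,L}=O(L^{-\tau-1/4}).$$
By (22), the $C^{\tau+1}$ norm of this difference is $O(L)$. The rule now gives, modulo $C^{\tau+\eta}$,
$$J_1\equiv2i^{q+1}E\int_1^\infty\lambda^{-1-\tau}\sin(\lambda y-\vartheta)\,d\lambda.$$
Substitution in (4) proves (25). The last assertions follow from (23), because $y$ is a smooth coordinate near $t_0$. ∎

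### 2. Density of the singularities

On a half-period, each of $a$ and $b$ either vanishes identically or has no zero. We call the half-period *active* if $ab\ne0$ on it.

**Theorem 2.** *The following statements hold for every response.*

*(i) At least one of any five consecutive half-periods is active. If the response is $T$-periodic, every half-period is active.*

*(ii) Neither $r$ nor $X$ is $C^\infty$ on any open subinterval of an active half-period.*

*(iii) If $x(t_0)$ is irrational, then for every integer $\nu$ there is a neighborhood of $t_0$ on which $r$ and $X$ are $C^\nu$.*

*Proof.* (i) Let $s_n=nT/2$ and
$$e_n=\sum_{l\ge0}\exp\Big(i\int_{s_{n-2l}}^{s_n}v\Big).$$
The half-period $(s_n,s_{n+1})$ is active exactly when $e_{n-1}e_n\ne0$. We have
$$e_{n+2}=1+e_n\exp\Big(i\int_{s_n}^{s_{n+2}}v\Big),$$
and the exponential has modulus $e^{-\Delta T}<1$. So $e_n=0$ implies $e_{n+2}=1$ and $e_{n+4}\ne0$.

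Six consecutive terms therefore contain at most one zero of each parity. These zeros affect at most four of the five adjacent pairs, which proves the first claim. For a $T$-periodic response, $e_n=1/(1-\rho)\ne0$, where $\rho=\exp(i\int_0^Tv)$.

(ii) Fractions with prime denominator are dense in $(0,1)$, and $E\neq0$ on an active half-period. The claim for $r$ follows from Theorem 1.

For $X$ we must rule out that all the coefficients in (25) vanish. Suppose that $X$ is $C^\infty$ on an open subinterval $\mathcal I$, and use $x$ as the coordinate there. Choose continuous arguments of $a$ and $b$. Their difference $\beta=\arg b-\arg a$ is constant. The function $\psi(x)=\arg a+\beta x$ is $C^1$, with
$$\psi'(x)=\frac{\operatorname{Re}v}{\dot x}+\beta.$$
At $x=p/q$, the argument of $E$ is $q\psi(p/q)$.

For an odd prime $q$, (25) forces $\operatorname{Re}E=0$ at every $p/q$ in $\mathcal I$. That is, $q\psi(p/q)\in\pi/2+\pi\mathbb Z$. Subtracting neighboring values gives
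$$q\Big[\psi\Big(\frac{p+1}q\Big)-\psi\Big(\frac pq\Big)\Big]\in\pi\mathbb Z.$$
Letting $q\to\infty$ through primes, we find that $\psi'$ takes values in $\pi\mathbb Z$. It is therefore constant, and $\operatorname{Re}v=c\,\dot x$ on $\mathcal I$ for some constant $c$.

If $k=0$, this says that $w_0=c\dot x$ on an interval, which is impossible. If $k>0$, it implies that $\operatorname{Im}r$ is $C^\infty$ on $\mathcal I$. The imaginary part of (24) then forces $\operatorname{Im}E=0$ at the same fractions. Hence $E=0$ there, a contradiction.

(iii) Choose $q$ with $\tau>\nu$, and take $j$ and $D$ from Lemma 4(ii). An irrational $x$ satisfies (18), and so do all nearby values. The claim follows from (21), (22) and the summation rule. ∎

**Corollary.** *On no open subinterval of an active half-period can $r$ or $X$ be written as $g(t,\xi(t))$, where $\xi$ solves a finite-dimensional system $\dot\xi=F(t,\xi)$ and $F$ and $g$ are $C^\infty$. In particular, for Lorentzian amplitudes, no response satisfies (7).*

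*Proof.* Such a function would be $C^\infty$ on the subinterval. Every response has active half-periods. ∎

The statement is local in time, so it also excludes systems whose time dependence is only piecewise smooth. For example, (7) cannot be repaired by replacing $\Delta_A\sin\Omega t$ with $\Delta_A|\sin\Omega t|$, or by switching between the two poles when the forcing changes sign.

The tails of the distribution are essential. Suppose instead that the amplitudes have finite moments of all orders. If $v\in C^{\nu-1}$, then (2) gives $|\partial_t^\nu z|\le C(1+|\lambda|)^\nu$ locally in time, so $r\in C^\nu$. By induction, $r$ and $X$ are $C^\infty$. The reductions for discrete amplitudes in [6,7] involve no residue in $A$ and are unaffected.

### 3. The first echo and its resonances

For Lorentzian amplitudes, the lowest order in (25) occurs at $q=2$, that is, at the maxima and minima of the forcing. Equations (23) and (25) give
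$$X(t)=X(t_0)+\frac{4\Delta_A}{\pi\Omega}\operatorname{Im}\big[a(t_0)b(t_0)\big]\,(t-t_0)\log\frac1{|t-t_0|}+O(|t-t_0|).\tag{27}$$
The graph of the firing rate has a vertical tangent there, unless $ab$ is real. Without coupling, the sums (10) give
$$a(t_0)b(t_0)=-\frac1{4\sin^2\big(\pi(w_0+i\Delta)/\Omega\big)}.$$
In that case the tangent is vertical exactly when $2w_0/\Omega$ is not an integer.

For a $T$-periodic response at any coupling, let $\bar w$ be the time average of $w_0+k(1-\operatorname{Im}r)$. Let $t_a$ and $t_b$ be the times elapsed since $x$ last equaled $0$ and $1$, respectively. Then
$$|E|=\gamma_\infty\binom qp\Big(\frac{\sqrt\pi}{\Omega\,|1-\rho|}\Big)^qe^{-\Delta[(q-p)t_a+pt_b]},\qquad\rho=e^{-\Delta T+2\pi i\bar w/\Omega}.$$
The factor $|1-\rho|^{-q}$ attains its upper bound $(1-e^{-\Delta T})^{-q}$ exactly when $\bar w$ is a multiple of $\Omega$. This resonance condition involves the mean total input $\bar w$, whereas the main resonance reported in [6] is set by the frequency of the damped collective oscillation.

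## V. CONCLUSIONS

Rational densities are the usual choice when one wants an exact low-dimensional model. For independent amplitudes of a sinusoidal input, every rational density instead rules out a smooth finite-dimensional model. Strongly forced units keep a record of the zeros of the input, and their phases realign when $\sin^2(\Omega t/2)$ is rational. For responses with the forcing period, the resulting singularities are dense in time, at every coupling strength.

These results concern the infinite population and the exactness of its reduction. We have not estimated the error of (7). The echo amplitudes carry a factor $\Delta_A$, and the simulation in [6] suggests that (7) is a useful approximation when this width is small. We have also not determined the order of the singularities at composite denominators when $k>0$. There, echoes fed back through the coupling can coincide with the direct one, and the order may depend on the factorization of $q$.
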